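\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RKEP}{\mathrm{RKEP}}
\newcommand{\MaxRP}{\mathrm{MaxRP}}
\newcommand{\ub}{\bar u}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Kidney Exchange Without Withholding or Rejection:\\ An Asymptotically Optimal Mechanism for Dense Markets\\ with Many Small Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transplant centers in a joint kidney exchange can withhold pairs before a solution is proposed, and can reject exchanges afterwards. For every bound $K$ on the cycle length, we construct a randomized mechanism under which, on every compatibility graph, no center can increase its expected number of transplants by withholding, rejecting, or both, as long as the other centers accept the proposal. We evaluate it in dense random markets with finitely many observable types of pairs and a growing number of centers, whose pools are i.i.d., have bounded size and satisfy a mild non-degeneracy condition. In every such market the mechanism runs in polynomial time and is asymptotically optimal, even among mechanisms that know the distribution and make cooperation only an approximate Bayes--Nash equilibrium. If all pools have the same size, it asymptotically matches the maximum rejection-proof solution. For pairwise exchange it asymptotically attains the social optimum. For general $K$ it asymptotically attains at least a fraction $1/(K-1)$ of the social optimum, and no individually rational mechanism has a better guarantee over these markets.
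\end{abstract}

\section{Introduction}

A kidney exchange program finds transplants for recipients whose living donors are incompatible with them. It arranges these recipient-donor \emph{pairs} in cycles of length at most $K$, in which each donor gives to the next recipient. Large pools make more transplants possible, so hospitals and countries, the \emph{agents}, have reason to collaborate. However, each agent answers to its own patients, and a solution that is best overall need not be best for them. \citet{agarwal} document the resulting fragmentation in the United States.

An agent has two opportunities to act on this conflict. It can \emph{withhold} pairs and match them internally. It can also wait for the proposed solution, \emph{reject} some of its exchanges, and rematch the pairs that this frees. \citet{blom} introduced rejection-proof mechanisms, which remove the second incentive when the whole graph is known. Their mechanism MaxRP-KEP selects a largest rejection-proof solution, which is a $\Sigma_2^p$-hard task for $K\ge3$. In their experiments it loses at most one percent of the transplants on average, and it usually makes greedy withholding unprofitable. They point out that it is nevertheless not strategy-proof. This leaves the question of how many transplants can be obtained when both kinds of behaviour must be ruled out.

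Even for withholding alone, the known answers are partial. For $K=2$, the strategy-proof mechanism of \citet{mix} obtains half of the social optimum in expectation, and a constant fraction must be lost on some graphs. \citet{ar} consider many hospitals of bounded size in a random blood-type model. Their Bonus mechanism is nearly efficient, but it needs a regularity assumption on the hospital sizes, and it makes full participation only an approximate Bayes--Nash equilibrium. \citet{tp} treat larger hospitals in a similar model. \citet{opting} obtain individual rationality on arbitrary graphs with randomly assigned owners, and describe stronger results on withholding as a central open problem. \citet{bg} combine withholding with a deviation at matching time, as we do. They study a single chain in a semi-random graph, and their incentive guarantees are approximate. Other work assumes that the graph is known. It covers Nash equilibria of pairwise exchange \citep{carvalho}, parameterized algorithms for rejection-proof solutions \citep{jansen}, and core stability with added donors \citep{cn}.

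We call a mechanism \emph{deviation-proof} if no combination of withholding and rejection increases an agent's expected number of transplants while the others accept. The requirement is exact. It applies to every graph, to pools of any size, and whatever the other agents choose to reveal. We determine how many transplants such mechanisms can achieve asymptotically in markets with $n\to\infty$ agents. In these markets, the pools are i.i.d.\ and of bounded size, pairs have finitely many observable types, and arcs between agents appear independently with constant, type-dependent probabilities. We also assume that each type sometimes occurs as a pair that its owner does not need for an optimal internal solution. All transplants have equal value, and there are no non-directed donors. Our results are as follows.

\begin{enumerate}
\item There is a deviation-proof mechanism, StarSample, that achieves $\lambda n-o(n)$ transplants in every such market, where $\lambda$ is the value of an explicit linear program. It is not told the distribution, and it runs in polynomial time on these markets (Theorem~\ref{th:main}).
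\item No mechanism achieves more than $\lambda n+o(n)$ transplants if cooperation is to be even an approximate Bayes--Nash equilibrium (Theorem~\ref{th:upper}). Exact incentives on all graphs are thus asymptotically no more costly than approximate incentives on average.
\item If all agents have the same size, then StarSample is within $o(n)$ of MaxRP-KEP, so that protection against withholding is asymptotically free (Corollary~\ref{cor:equal}). For unequal sizes this can fail (Example~\ref{ex:gap}).
\item StarSample asymptotically obtains at least $1/(K-1)$ of the social optimum, and hence all of it for $K=2$ (Theorem~\ref{th:price}). This is the factor that \citet{ar} identified as the worst-case cost of individual rationality alone. No regularity assumption on the sizes is needed.
\end{enumerate}

The construction uses three earlier ideas. Learning an allocation rule from a random sample of the agents goes back to competitive auctions \citep{goldberg}. Turning Bayesian incentives into approximate strategy-proofness in a large market follows \citet{ab}. Making an approximately truthful mechanism exact, by mixing it with a strictly truthful one, is due to \citet{nst}. Their strict incentives rely on restricting how agents may react to the outcome, and this is not possible when agents are free to reject. We obtain strict incentives from small star-shaped exchanges instead, and design the main mechanism so that every possible gain from withholding is outweighed by a loss in these stars.

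Section~\ref{sec:prelim} describes the model. Section~\ref{sec:lp} gives the linear program and the upper bound. Section~\ref{sec:mech} constructs the mechanism, and Section~\ref{sec:cost} compares it with MaxRP-KEP and with the social optimum. Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries and Notation}\label{sec:prelim}

Fix an integer $K\ge2$, a finite set $T$ of \emph{types}, and a directed graph $H$ on $T$, possibly with loops. A type may record blood groups and a sensitization level, and $H$ records which types can donate to which. These data are public.

An \emph{instance} is a loopless directed graph $G$ whose vertices have types and are partitioned into sets $V^1,\dots,V^n$, one for each of $n\ge2$ agents. The typed graph $P^i=G[V^i]$ is the \emph{pool} of agent $i$, and $|P^i|$ is its number of vertices. By a \emph{cycle} we mean a directed cycle of length at most $K$. It is \emph{internal} if it lies in one pool, and \emph{shared} otherwise. A \emph{solution} $X$ is a set of disjoint cycles. It covers $w(X)$ vertices, of which $w^i(X)$ belong to agent $i$. The social optimum $\OPT(G)$ is the maximum of $w(X)$. For a single pool $P$ we denote this maximum by $\beta(P)$. A vertex $v$ is \emph{spare} in $P$ if $\beta(P-v)=\beta(P)$.

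A \emph{mechanism} $f$ maps the revealed instance to a random solution. It sees types, arcs and owners. The vertices of each revealed pool are numbered at random, so their names do not show whether anything was withheld.

\subsection{Deviation-proofness}

Following \citet{blom}, let $\RKEP_G(X,i)$ be the maximum of $w^i$ over the solutions in $G$ that consist of shared cycles of $X$ and arbitrary internal cycles of agent $i$. The solution $X$ is \emph{rejection-proof} if $\RKEP_G(X,i)=w^i(X)$ for all $i$. It is then also \emph{individually rational}, that is, $w^i(X)\ge\beta(P^i)$ for all $i$. Let $\MaxRP(G)$ be the largest value of a rejection-proof solution.

\begin{definition}[Deviation-proof]
A mechanism $f$ is deviation-proof if, for every instance $G$, agent $i$ and set $W\subseteq V^i$,
\[
\Ex\big[\RKEP_G(f(G-W),i)\big]\ \le\ \Ex\big[w^i(f(G))\big].
\]
\end{definition}

The expectations are only over the random choices of $f$. The agent decides what to reject after seeing the proposal, and may then also use the withheld vertices. Taking $W=\emptyset$ shows that every solution proposed with positive probability is rejection-proof. Since $G$ is arbitrary, the inequality holds whatever the other agents reveal.

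\subsection{Offers}

An \emph{offer} to a pool $P$ is a family $F$ of disjoint nonempty vertex sets of $P$. We write $V(F)$ for their union and define
\[
u(F,P)=|V(F)|+\beta(P-V(F)),\qquad \ub(F,P)=\max_{F'\subseteq F}u(F',P).
\]
The offer is \emph{stable} if $u(F,P)=\ub(F,P)$. The empty offer is stable, and so is an offer $\{\{v\}\}$ with $v$ spare. A solution $X$ makes agent $i$ the offer $F$ that consists of the nonempty intersections of its shared cycles with $V^i$. By definition,
\begin{equation}\label{eq:offer}
w^i(X)\ \le\ u(F,P^i)\ \le\ \ub(F,P^i)\ =\ \RKEP_G(X,i).
\end{equation}
When we construct a mechanism, we specify only its shared cycles. It is understood that a maximum internal solution is added on the remaining revealed vertices of each agent. Under full revelation the first inequality in \eqref{eq:offer} is then tight, and the solution is rejection-proof exactly when all offers are stable.

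\subsection{Large markets}

A \emph{market} $(\mu,p)$ consists of probabilities $p(s,t)$ for $s,t\in T$, positive exactly on the arcs of $H$, and a distribution $\mu$ on finitely many non-isomorphic pools. An arc in one of these pools may lead from type $s$ to type $t$ only if $(s,t)$ is an arc of $H$. In the random instance $G_n$, the $n$ pools are drawn independently from $\mu$. Each possible arc between different agents, from type $s$ to type $t$, is then present independently with probability $p(s,t)$. We write $b$ for the largest size of a pool in $\supp\mu$.

\begin{definition}[Flexible market]
A market is flexible if every type in $T$ occurs as a spare vertex of some pool in $\supp\mu$.
\end{definition}

In the usual random models, an agent draws its size from a bounded distribution, the types of its pairs independently from a distribution with support $T$, and its internal arcs according to $p$. Such a market is flexible whenever all $p(s,t)<1$, because pools without arcs then occur. Our definition also allows any correlation between the size, types and arcs of a pool. Constants in asymptotic notation may depend on $K$ and on the market.

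\section{A linear program for large markets}\label{sec:lp}

\subsection{Formulation}

A \emph{pattern} is a closed walk $(t_1,\dots,t_k)$ in $H$, with $2\le k\le K$, together with a partition of its positions into at least two blocks. A \emph{role} is a pattern with one distinguished block $B$. A \emph{piece} of a pool $P$ in this role is a choice of distinct vertices $v_j$ of $P$, for $j\in B$, such that $v_j$ has type $t_j$ and $(v_j,v_{j+1})$ is an arc whenever $j,j+1\in B$. Positions are taken modulo $k$. Thus a shared cycle of $G_n$ with a chosen starting vertex determines a pattern, and splits into one piece for each role of that pattern.

A \emph{plan} for $P$ is a set of disjoint pieces. We also treat a plan as the offer formed by the vertex sets of its pieces. Let $N_r(F)$ be the number of pieces of the plan $F$ in role $r$. An \emph{embedding} $\varphi:Q\to P$ is a type-preserving isomorphism from $Q$ onto an induced subgraph of $P$. It maps each plan $F$ for $Q$ to a plan $\varphi F$ for $P$.

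The following program chooses, for each $P\in\supp\mu$, a probability distribution $x_P$ on the stable plans for $P$.
\begin{subequations}\label{lp}
\begin{align}
\lambda(\mu)=\text{maximize}\quad &\sum_{P,F}\mu(P)\,x_P(F)\,u(F,P)\label{lp:obj}\\
\text{subject to}\quad &\sum_{P,F}\mu(P)\,x_P(F)\,\big(N_r(F)-N_{r'}(F)\big)=0,\label{lp:bal}\\
&\sum_F x_P(F)\,u(F,P)\ \ge\ \sum_F x_Q(F)\,\ub(\varphi F,P).\label{lp:ic}
\end{align}
\end{subequations}
Constraints~\eqref{lp:bal} range over all roles $r,r'$ of a common pattern. They require the pieces of a pattern to be supplied in equal numbers. Constraints~\eqref{lp:ic} range over all $P,Q\in\supp\mu$ and all embeddings $\varphi:Q\to P$. They prevent an agent with pool $P$ from gaining by posing as $Q$ and then rejecting. The program is feasible, since we can always choose the empty plan.

\subsection{An upper bound}

We say that cooperation is an \emph{$\varepsilon$-equilibrium} of a mechanism on $G_n$ if, while the others reveal everything and accept, no agent can gain more than $\varepsilon$ in expectation by withholding a set that depends on its own pool and then rejecting. Here the expectation includes the draw of $G_n$. For a deviation-proof mechanism this holds with $\varepsilon=0$.

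\begin{theorem}\label{th:upper}
Fix a market. Let $f_n$ be mechanisms, possibly depending on the market, for which cooperation is an $\varepsilon_n$-equilibrium on $G_n$, with $\varepsilon_n\to0$. Then
\[
\limsup_{n\to\infty}\ \Ex[w(f_n(G_n))]/n\ \le\ \lambda(\mu).
\]
Moreover, if all pools in $\supp\mu$ have the same size, then $\Ex[\MaxRP(G_n)]\le n\lambda(\mu)$ for all $n$.
\end{theorem}

\begin{proof}
Run $f_n$ and choose a uniformly random starting vertex on each shared cycle, so that each agent receives a plan. Consider a uniformly random agent, conditioned on having pool $P$. Let $x^n_P$ be the distribution of its plan and $v^n_P$ its expected number of transplants. Each shared cycle contributes one piece to each role of its pattern, so $x^n$ satisfies~\eqref{lp:bal}.

Let $\varphi:Q\to P$ be an embedding between pools in the support. An agent may reveal only $\varphi(Q)$ whenever its pool is $P$, and then reject optimally. The mechanism then faces the same distribution of instances as when this agent's pool is $Q$. Averaging the equilibrium condition over the agents and using~\eqref{eq:offer}, we get
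\[
\sum_F x^n_Q(F)\,\ub(\varphi F,P)-\frac{\varepsilon_n}{\mu(P)}\ \le\ v^n_P\ \le\ \sum_F x^n_P(F)\,u(F,P).
\]
Take a subsequence that attains the upper limit and along which $x^n$ converges to some $x$. Then $x$ satisfies \eqref{lp:bal} and~\eqref{lp:ic}. Taking $Q=P$ and the identity for $\varphi$ shows that $x_P$ uses only stable plans. Hence $x$ is feasible, and its value is at least the limit of $\sum_P\mu(P)v^n_P=\Ex[w(f_n(G_n))]/n$.

For the last claim, define $x^n$ in the same way from a maximum rejection-proof solution. It satisfies~\eqref{lp:bal}, and it uses only stable plans by~\eqref{eq:offer}. If all pools have the same size, every embedding is an automorphism, and \eqref{lp:ic} follows from stability. So $x^n$ is feasible, with value $\Ex[\MaxRP(G_n)]/n$.
\end{proof}

\section{The StarSample mechanism}\label{sec:mech}

In this section we show that one mechanism attains the upper bound in all flexible markets.

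\begin{theorem}\label{th:main}
For every $K$ and $H$ there is a mechanism $f$ with the following properties.
\begin{enumerate}
\item[(a)] It is deviation-proof on all instances.
\item[(b)] It runs in polynomial time on instances whose pools have at most $\sqrt{\log n}$ vertices each.
\item[(c)] In every flexible market, $\Ex[w(f(G_n))]\ge n\lambda(\mu)-O(n^{4/5}\log^5n)$.
\end{enumerate}
\end{theorem}

We use the parameters
\[
c=\lceil\sqrt{\log n}\,\rceil,\qquad g=\lceil\log^2n\rceil,\qquad d=\lceil\sqrt n\,\rceil,\qquad q=\lceil n^{4/5}\rceil,\qquad \tau=1/\lceil n^{1/4}\rceil,
\]
and put
\begin{equation}\label{eq:alpha}
\eta=\frac{cd}{q}+\frac{2qg}{n},\qquad \alpha=2(g+1)(c+1)\,\eta=O(n^{-1/5}\log^5n).
\end{equation}

\begin{definition}[StarSample]
If $\alpha>1$, StarSample selects no shared cycles. Otherwise it runs the Star mechanism of Section~\ref{sec:star} with probability $\alpha$, and the Sample mechanism of Section~\ref{sec:sample} with probability $1-\alpha$.
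\end{definition}

Selecting no shared cycles is deviation-proof, so we assume $\alpha\le1$ from now on. This implies $2qg\le n/8$. A revealed pool is \emph{small} if it has at most $c$ vertices. Any choice left open in a step below is made by a fixed rule that looks only at the data used in that step.

Both mechanisms rely on the following notion. Let $F$ be an offer to agent $i$, and let $J$ be a set of other agents. A \emph{completion} of $F$ by $J$ is a set of disjoint shared cycles, one for each member of $F$, such that:
\begin{itemize}
\item each cycle meets $V^i$ exactly in the corresponding member of $F$;
\item all other vertices belong to agents in $J$ and are spare in their revealed pools;
\item each agent in $J$ contributes at most one vertex in total.
\end{itemize}
If $J$ completes $F$, then it completes every subfamily of $F$.

For the incentive analysis, fix an instance and an agent $i$ with true pool $P$. Suppose that $i$ reveals the induced subgraph $P'$ and receives the random offer $F$. Its \emph{surplus} is $\ub(F,P)-\beta(P)$, which lies between $0$ and $|V(F)|$. Write $s(P')$ for the expected surplus. By~\eqref{eq:offer}, a mechanism that proposes only rejection-proof solutions is deviation-proof if $s(P')\le s(P)$ always holds.

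Finally, let $\pi$ be the probability that a uniformly random set of $g$ other agents completes some offer $F$ to $P$ with $u(F,P)>\beta(P)$. On an arbitrary graph, $\pi$ may be tiny or zero. We will therefore bound both the loss and the gain from withholding by multiples of $\pi$.

\subsection{Strict incentives from stars}\label{sec:star}

\begin{definition}[Star]\mbox{}
\begin{enumerate}
\item Choose $\lfloor n/(g+1)\rfloor$ disjoint \emph{stars} uniformly at random. Each consists of one agent, its \emph{center}, and $g$ further agents, its \emph{leaves}.
\item Open each star independently with probability $\psi(Q)=\min\{|Q|,c+1\}/(c+1)$, where $Q$ is the revealed pool of its center.
\item In each open star, consider all offers $F$ to the center and all their completions by the leaves. Select a completion that maximizes $u(F,Q)$. Break ties first by the set of leaves used, according to a strict order on sets of agents that is fixed in advance.
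\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:star}
Star proposes only rejection-proof solutions, and $s(P)\ge s(P')$ for all $P'$. If $P'$ is small and $P'\ne P$, then
\[
s(P)-s(P')\ \ge\ \frac{\pi}{2(g+1)(c+1)}.
\]
\end{lemma}

\begin{proof}
The offer to a center is stable, because all its subfamilies were available in Step~3. Every other agent is offered a single spare vertex or nothing. Hence the solution is rejection-proof.

Now fix the stars. If $i$ is in no star, its surplus is zero. Suppose that $i$ is a leaf. Its report does not affect whether the star is opened, so assume that it is. When $i$ reveals $P'$, its surplus is $1$ if it contributes a vertex that is spare in the true pool $P$, and $0$ otherwise. In the first case the selected completion is also available when $i$ reveals $P$. The completions that avoid $i$ are the same under both reports, and Step~3 ranks each of them strictly below this one. So $i$ also contributes a vertex when it reveals $P$, and its surplus is again $1$.

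Suppose that $i$ is a center with leaf set $J$. Let $\sigma(J)$ be the maximum of $u(F,P)-\beta(P)$ over the offers to $P$ that $J$ completes. Revealing $P$ gives expected surplus $\psi(P)\sigma(J)$. Revealing $P'$ gives at most $\psi(P')\sigma(J)$, since $J$ completes whichever part of the offer the agent keeps. We have $\psi(P)\ge\psi(P')$, and the difference is at least $1/(c+1)$ if $P'\ne P$ is small. Agent $i$ is a center with probability at least $1/(2(g+1))$. Given this, $J$ is a uniformly random set of $g$ other agents, so $\Ex[\sigma(J)]\ge\pi$.
\end{proof}

\subsection{Learning the plans from a sample}\label{sec:sample}

The second mechanism sets aside a few agents as a reserve. Their pools serve to estimate Program~\eqref{lp}, and their spare vertices fill the gaps left when the pieces of the other agents are assembled. All gaps must be filled, because removing one piece can make a stable plan unstable.

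\begin{definition}[Sample]\mbox{}
\begin{enumerate}
\item \emph{Split the agents.} Order them uniformly at random. The first $2qg$ form the \emph{reserve}, which is cut into $2q$ consecutive \emph{groups} of size $g$. The others are \emph{active}. They are cut into consecutive \emph{districts} of size $d$, the last of which may be smaller.

\item \emph{Solve the sample program.} For each isomorphism class $Q$ of small pools, let $\hat\mu(Q)$ be the fraction of reserve agents that reveal it. Compute an optimal solution $\hat x$ of Program~\eqref{lp} for $\hat\mu$, with~\eqref{lp:bal} relaxed to allow an absolute value of at most $\tau$.

\item \emph{Test the reserve.} A vertex $v$ of a reserve agent is \emph{usable} if its revealed pool is small, $v$ is spare in it, and every group other than its own completes $\{\{v\}\}$. An offer to an active agent is \emph{backed} if every group has a completion of it in which all reserve vertices are usable.

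\item \emph{Assign plans.} Treat each active agent independently, and let $R$ be its revealed pool. A \emph{claim} is an embedding $\varphi:Q\to R$ with $\hat\mu(Q)>0$. Its random \emph{outcome} is obtained by drawing $F$ from $\hat x_Q$ and taking $\varphi F$ if this is backed, and the empty plan otherwise. Its \emph{value} is the expectation of $\ub(\cdot,R)$ at this outcome.

Select a claim of maximum value, breaking ties in favour of isomorphisms, and draw its outcome. Assign a subfamily of the outcome that maximizes $u(\cdot,R)$, keeping the whole outcome if it is stable. If there is no claim, assign the empty plan.

\item \emph{Assemble cycles.} In each district, consider the assigned pieces of the agents with small pools. As long as possible, select a cycle that consists of one unused piece for each role of some pattern, taken from distinct agents. Afterwards, call an active agent \emph{pending} if its pool is not small or it has an unused piece. Let $\ell$ be the number of pending agents.

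\item \emph{Complete or cancel.} Draw $\theta$ uniformly from $\{q+1,\dots,2q\}$. If $\ell\le\theta$, give each pending agent its own group, and complete its unused pieces with usable vertices of that group. If $\ell>\theta$, cancel all shared cycles.
\end{enumerate}
\end{definition}

Step~6 is always possible, since there are $2q$ groups and subfamilies of backed offers are backed.

\begin{lemma}\label{lem:sample}
Sample proposes only rejection-proof solutions, and $s(P')-s(P)\le\eta\pi$ for all $P'$. If $P'$ is not small, then $s(P')\le s(P)$.
\end{lemma}

\begin{proof}
An active agent is offered its whole assigned plan, which is stable, or nothing. A reserve agent is offered a single spare vertex or nothing. Hence the solution is rejection-proof. For the inequalities, condition on the position of $i$ in the order. Each group not containing $i$ is then a uniformly random set of $g$ other agents.

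\emph{Agent $i$ is in the reserve.} This has probability $2qg/n$. Its surplus is nonnegative when it reveals $P$, and at most $1$ when it reveals $P'$. For the latter surplus to be positive, $P'$ must be small and must contain a usable vertex $v$ that is spare in $P$. In that case the cyclically next group completes $\{\{v\}\}$, and $u(\{\{v\}\},P)=\beta(P)+1$. This event has conditional probability at most $\pi$. So the reserve case contributes at most $2qg\pi/n$ to $s(P')-s(P)$, and at most zero if $P'$ is not small.

\emph{Agent $i$ is active.} Fix the whole order. The solution $\hat x$ and the distribution of the other agents' plans do not depend on the report of $i$, so we may fix those plans too. Let $\sigma$ be the maximum value of a claim for $P$ minus $\beta(P)$, with $\sigma=0$ if there is no claim. An outcome covers at most $c$ vertices, so $0\le\sigma\le c$.

Ignore cancellation for the moment. Revealing $P$ then gives expected surplus exactly $\sigma$. Any claim for $P'$ is also a claim for $P$ with the same random outcome, since whether an offer is backed depends only on the reserve and on the vertices in that offer. The assigned plan is a subfamily of the outcome. So revealing $P'$ gives expected surplus at most $\sigma$.

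The report and the plan of $i$ affect Step~5 only in its own district. As they vary, $\ell$ therefore stays in an interval of length $d$, and the probability that $\ell\le\theta$ stays in some interval $[\rho,\rho+d/q]$ with $\rho\ge0$. Surpluses are nonnegative. With cancellation, revealing $P$ thus gives at least $\rho\sigma$, and revealing $P'$ gives at most $(\rho+d/q)\sigma$. The gain is at most $cd/q$, and there is none if $\sigma=0$. If $\sigma>0$, some backed offer $F$ has $u(F,P)>\beta(P)$, and the first group completes it. Over the random order, this has conditional probability at most $\pi$. So the active case contributes at most $cd\pi/q$.

If $P'$ is not small, then neither is $P$. Under both reports, $i$ is pending and its pieces are left out of Step~5. The probability of cancellation is then the same for both reports and all plans, so there is no gain.
\end{proof}

\subsection{Incentives and running time}

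\begin{proof}[Proof of Theorem~\ref{th:main}(a) and (b)]
Both mechanisms propose only rejection-proof solutions. If $P'$ is not small, then $s(P')\le s(P)$ in each of them. If $P'\ne P$ is small, then Lemmas~\ref{lem:star} and~\ref{lem:sample}, together with~\eqref{eq:alpha}, show that their mixture satisfies
\[
s(P)-s(P')\ \ge\ \frac{\alpha\pi}{2(g+1)(c+1)}-(1-\alpha)\eta\pi\ =\ \alpha\eta\pi\ \ge\ 0.
\]
This proves (a).

For (b), note that the number of roles is constant. A small pool has $c^{O(c)}$ plans and internal solutions, and there are at most $c^c$ embeddings between two small pools. If all pools are small, a set of $g$ agents has $(gc)^{O(c)}$ candidate completions of offers to a given agent. All these numbers are $n^{o(1)}$. Hence the linear program has polynomial size, and every other step can be carried out by enumeration. Step~5 of Sample examines tuples of at most $K$ pieces.
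\end{proof}

\subsection{The number of transplants}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $n$ be large, so that $\alpha\le1$ and $b\le c$. We analyze Sample on $G_n$ for a fixed order of the agents. We identify four events that hold together with probability $1-n^{-\omega(1)}$. Let $\mu_0$ and $p_0$ be positive lower bounds on the nonzero values of $\mu$ and $p$.

\emph{Event 1: the sample is accurate.} The reserve has at least $n^{4/5}$ agents. By Hoeffding's inequality, with the stated probability $\|\hat\mu-\mu\|_1\le n^{-1/3}$, and hence $\supp\hat\mu=\supp\mu$. Exchanging $\mu$ and $\hat\mu$ then changes the objective and each left-hand side of~\eqref{lp:bal} by at most $bn^{-1/3}\le\tau$. So an optimal solution for $\mu$ is feasible in Step~2. It follows that $\hat x$, evaluated under $\mu$, has value at least $\lambda(\mu)-2bn^{-1/3}$, violates~\eqref{lp:bal} by at most $2\tau$, and satisfies~\eqref{lp:ic} exactly.

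\emph{Event 2: every group completes every plan of every agent outside it.} Fix an agent, its pool, a plan $F$ for that pool, and a group not containing the agent. To complete $F$, it suffices to fill the remaining positions of its patterns with spare vertices of the prescribed types, from distinct agents. This takes at most $bK$ vertices and at most $bK$ arcs between agents, all of them allowed by $H$. As the market is flexible, a batch of $bK$ agents provides these vertices and arcs with probability at least $(\mu_0p_0)^{bK}$. The group contains $\lfloor g/(bK)\rfloor$ disjoint batches, and these succeed independently. The failure probability is therefore $e^{-\Omega(g)}$, and a union bound over the $O(n^2)$ choices proves the claim.

A vertex on a cycle of $G_n$ is by itself a piece, for a pattern whose blocks are singletons. On Event~2, every spare reserve vertex on a cycle is therefore usable. Thus every plan of every active agent is backed.

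On Events 1 and 2, Constraints~\eqref{lp:ic} imply that Step~4 selects an isomorphism for every active agent, and keeps the whole outcome. To use this, draw in advance a plan $F^i$ from $\hat x_{P^i}$ for each active agent $i$, with $F^i$ empty if $\hat\mu(P^i)=0$. Let Step~4 use this draw whenever it selects an isomorphism. Given the reserve pools, the pairs $(P^i,F^i)$ are independent and identically distributed.

\emph{Event 3: the districts are nearly balanced.} Condition on reserve pools that satisfy Event~1. Hoeffding's inequality and a union bound show that, for every district $D$ and all roles $r,r'$ of a common pattern,
\begin{equation}\label{eq:district}
\Big|\sum_{i\in D}\big(N_r(F^i)-N_{r'}(F^i)\big)\Big|\ \le\ 2\tau d+\sqrt d\,\log n\ =\ O(n^{1/4}\log n).
\end{equation}

\emph{Event 4: enough pieces always contain a cycle.} By this we mean the following. For every pattern and every choice of $g$ pieces in each of its roles, all belonging to distinct agents, some selection of one piece per role forms a cycle with that pattern.

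To prove it, condition on all pools, fix such a choice, and number the pieces in each role from $1$ to $g$. If the pattern has $h$ roles, consider the selections
\[
(a,\ a+e,\ \dots,\ a+(h-1)e),\qquad 1\le a,e\le g/K.
\]
Two of them share at most one piece, so they need disjoint sets of arcs between agents. They therefore form cycles independently, each with probability at least $p_0^K$. All of them fail with probability $e^{-\Omega(g^2)}=e^{-\Omega(\log^4n)}$. The pools contain $O(n)$ pieces in total, so there are only $e^{O(\log^3n)}$ choices, and a union bound applies.

Suppose that all four events hold, and consider a district after Step~5. Every pattern has a role with fewer than $bKg$ unused pieces. Otherwise each of its roles would have unused pieces from at least $Kg$ agents. We could then choose $g$ pieces per role, all from distinct agents, and Event~4 would give another cycle. Each selected cycle removes one piece from every role of its pattern, so the bound~\eqref{eq:district} also holds for the unused pieces. The district therefore has $O(n^{1/4}\log n)$ unused pieces. There are $O(\sqrt n)$ districts, so $\ell=O(n^{3/4}\log n)\le q$.

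Hence nothing is cancelled, and each active agent receives $u(F^i,P^i)$ transplants. The failure of one of the events costs at most $bn\cdot n^{-\omega(1)}$ in expectation. The expected number of transplants under StarSample is thus at least
\[
(1-\alpha)(n-2qg)\big(\lambda(\mu)-2bn^{-1/3}\big)-o(1)\ \ge\ n\lambda(\mu)-O(n^{4/5}\log^5n).\qedhere
\]
\end{proof}

\section{The cost of deviation-proofness}\label{sec:cost}

Theorems~\ref{th:upper} and~\ref{th:main} identify $\lambda(\mu)$ as the best achievable number of transplants per agent in a large flexible market. We now compare it with two benchmarks that assume the graph is known.

\subsection{Comparison with MaxRP-KEP}

The experiments on withholding by \citet{blom} use agents of equal size. In that case the two theorems immediately give the following.

\begin{corollary}\label{cor:equal}
In a flexible market whose pools all have the same size, StarSample achieves at least $\Ex[\MaxRP(G_n)]-O(n^{4/5}\log^5n)$ transplants in expectation.
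\end{corollary}

With unequal sizes, an agent that withholds a pair can look like a smaller honest agent. This can make Constraints~\eqref{lp:ic} costly.

\begin{example}\label{ex:gap}
Let $K=3$. Let $H$ consist of the 2-cycles $(a,h)$ and $(a,z)$ and the 3-cycle $(h,s_1,s_2)$, with $p=1$ on its arcs. There are three equally likely pools. Pool $Q$ is a 2-cycle with types $a,h$. Pool $P$ has one vertex of type $h$, which forms a 2-cycle with each of two vertices of type $a$. Pool $R$ has no arcs, and its vertices have types $h,z,s_1,s_1,s_2,s_2$. This market is flexible.

Match the $a$-vertices of the $Q$-pools with the $z$-vertices, put the $h$-vertices of the $Q$- and $R$-pools in 3-cycles, and let the $P$-pools match internally. This is possible after setting aside $o(n)$ agents in expectation, who match internally. The result is rejection-proof, so $\Ex[\MaxRP(G_n)]\ge10n/3-o(n)$.

We claim that $\lambda(\mu)<10/3$. Take a feasible solution of~\eqref{lp}, with maximum internal solutions added to its plans. Let $A$ and $B$ be its expected numbers of cycles $(a,z)$ and $(a,h)$ per three agents, internal or shared. Each cycle contains exactly one vertex of type $z$ or $h$, so there are at most $11-B$ transplants per three agents. Every $Q$- or $P$-pool receives at least two transplants, and hence has a matched $a$-vertex. Thus $A+B\ge2$, while $A\le1$. A value of at least $10/3$ would force $A=B=1$, with exactly one matched $a$-vertex in each of these pools. The $P$-pools would then receive two transplants. But $A>0$ means that some plan used for $P$ or $Q$ contains an $a$-vertex as a piece. By keeping only that piece, a $P$-pool obtains three transplants. This contradicts stability in the first case and~\eqref{lp:ic} in the second.

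By Theorem~\ref{th:upper}, the expected gain from deviating under MaxRP-KEP does not tend to zero in this market, however ties are broken.
\end{example}

\subsection{Comparison with the social optimum}

\begin{theorem}\label{th:price}
In every market and for all $n$,
\[
n\lambda(\mu)\ \ge\ \frac{\Ex[\OPT(G_n)]}{K-1}.
\]
In a flexible market, StarSample therefore achieves at least $\Ex[\OPT(G_n)]/(K-1)-o(n)$ transplants in expectation. For every $\delta>0$ there is a flexible market in which, for large $n$, no mechanism proposing individually rational solutions achieves more than $(1/(K-1)+\delta)\,\Ex[\OPT(G_n)]$.
\end{theorem}

The proof promises each agent that all its pairs of certain randomly chosen types will be matched. The agent then needs internal cycles only to serve its other pairs. A fixed-point argument sets the probabilities of these promises so that they can all be kept.

\begin{proof}
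\emph{Guarantees.} For a pool $P$ and a set $\Gamma\subseteq T$, call the vertices with types in $\Gamma$ \emph{guaranteed}. Fix an internal solution $I(P,\Gamma)$ that covers as many unguaranteed vertices as possible, and in which every cycle contains an unguaranteed vertex. Let $S(P,\Gamma)$ be the set of guaranteed vertices that it leaves uncovered, and let $m(P,\Gamma)=w(I(P,\Gamma))+|S(P,\Gamma)|$. This is the number of guaranteed vertices plus the largest number of unguaranteed vertices that can be covered internally. Hence
\begin{equation}\label{eq:guar}
\ub(F,P)\le m(P,\Gamma)\quad\text{for every offer $F$ that contains only guaranteed vertices.}
\end{equation}
The offer consisting of the singletons of $S(P,\Gamma)$ has $u\ge m(P,\Gamma)$. It is therefore stable, with value exactly $m(P,\Gamma)$.

For $\gamma\in[0,1]^T$, let $\Gamma$ contain each type $t$ independently with probability $\gamma_t$, and draw $P$ independently from $\mu$. Let $D_t(\gamma)$ be the expected number of vertices of type $t$ in $S(P,\Gamma)$. The vector $D(\gamma)$ depends continuously on $\gamma$, its entries sum to at most $b$, and $D_t(\gamma)=0$ if $\gamma_t=0$.

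\emph{A fixed point.} For a closed walk $C$ in $H$ of length between $2$ and $K$, let $a_C\in\mathbb{R}^T$ count the occurrences of each type. Let $\mathcal{K}$ be the closed convex cone generated by these finitely many vectors, and let $\Pi$ be the Euclidean projection onto it. For $\varepsilon>0$, put
\[
y(\gamma)=\big(\Pi D(\gamma)-D(\gamma)\big)/\varepsilon.
\]
By Brouwer's theorem there is a $\gamma$ with $\gamma_t=\min\{1,\max\{0,1+y_t(\gamma)\}\}$ for all $t$. Write $y$ and $D$ for the vectors at this point. The optimality conditions for a projection onto a cone give
\begin{equation}\label{eq:proj}
y\cdot a_C\ge0\ \text{ for all }C,\qquad y\cdot\Pi D=0.
\end{equation}
If $y_t\le-1$, then $\gamma_t=0$ and so $D_t=0$. Consequently,
\begin{equation}\label{eq:dist}
\|\Pi D-D\|_2^2=\varepsilon\,y\cdot(\Pi D-D)=-\varepsilon\,y\cdot D\le\varepsilon b.
\end{equation}
Partition $T$ into $T_-$, $T_0$ and $T_+$ according to the sign of $y$. For a vector $z$ and a set $U\subseteq T$, write $z(U)=\sum_{t\in U}z_t$. By~\eqref{eq:proj}, every walk $C$ that meets $T_-$ also meets $T_+$. Moreover, $\Pi D$ is a nonnegative combination of vectors $a_C$ with $y\cdot a_C=0$. If such a walk meets $T_+$, then it also meets $T_-$, so $a_C(T_+)\le(K-1)a_C(T_-)$. The same inequality follows for $\Pi D$.

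Let $\varepsilon\to0$ along a sequence for which the partition is constant and the fixed points converge. From now on, $\gamma$ denotes their limit and $D=D(\gamma)$. Using~\eqref{eq:dist}, we obtain
\begin{equation}\label{eq:limit}
D\in\mathcal{K},\qquad D(T_+)\le(K-1)D(T_-),\qquad \gamma_t=1\ \text{ for all }t\notin T_-.
\end{equation}

\emph{A feasible solution.} Write $D=\sum_C\xi_Ca_C$ with $\xi_C\ge0$, and regard each $C$ as a pattern whose blocks are singletons. To define $x_P$, draw $\Gamma$ according to $\gamma$ and offer the singletons of $S(P,\Gamma)$. A singleton of type $t$ receives a given position of type $t$ in $C$ as its role with probability $\xi_C/D_t$. Each role of $C$ then has expected count $\xi_C$, so \eqref{lp:bal} holds. The distribution of $\Gamma$ is the same for all pools, and embeddings preserve types, so \eqref{eq:guar} implies~\eqref{lp:ic}. Hence $\lambda(\mu)\ge\Ex[m(P,\Gamma)]$.

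\emph{Its value.} Let $\nu_0$ and $\nu_+$ be the expected numbers of vertices of a pool with types in $T_0$ and $T_+$. By~\eqref{eq:limit}, all these vertices are guaranteed, and so they are counted in $m(P,\Gamma)$. Every cycle of $I(P,\Gamma)$ contains a vertex with type in $T_-$, and hence at most $K-1$ vertices with types in $T_+$. Together with the inequality in~\eqref{eq:limit}, this shows that $I(P,\Gamma)$ and $S(P,\Gamma)$ contain, in expectation, at least $\nu_+/(K-1)$ vertices with types in $T_-$. Thus
\[
\lambda(\mu)\ \ge\ \nu_0+\frac{K}{K-1}\,\nu_+.
\]
On the other hand, every cycle of $G_n$ either has all its types in $T_0$ or contains a vertex with type in $T_+$. Hence $\Ex[\OPT(G_n)]\le n(\nu_0+K\nu_+)\le(K-1)\,n\lambda(\mu)$. The claim about StarSample follows from Theorem~\ref{th:main}.

\emph{Tightness.} There is nothing to prove for $K=2$. For $K\ge3$ we adapt the example of \citet{ar}. Let $H$ consist of a central $K$-cycle $(t_0,\dots,t_{K-1})$ and, for each $j=1,\dots,K-1$, an outer $K$-cycle through $t_j$ and $K-1$ new types. Put $p=1$ on its arcs. Give weight $1$ to the pool that is a copy of the central cycle, weight $1$ to each one-vertex pool of a new type, and weight $\varepsilon$ to each one-vertex pool of a type $t_j$. Let $\mu$ be proportional to these weights, and let $Z$ be their sum. The market is flexible, and the outer cycles show that $\Ex[\OPT(G_n)]\ge K(K-1)n/Z-o(n)$.

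An individually rational solution covers the $t_0$-vertex of every large pool, so it has at least as many central cycles as there are large pools. Each further cycle needs one of the remaining vertices of types $t_1,\dots,t_{K-1}$, whose expected number is $(K-1)\varepsilon n/Z$. The expected value of the solution is therefore at most $K(1+(K-1)\varepsilon)n/Z$. Choosing $0<\varepsilon<\delta$ finishes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Withholding and rejection can be ruled out together, exactly and on every graph. In flexible markets with many small agents, doing so costs asymptotically no more than making cooperation an approximate Bayesian equilibrium. For pairwise exchange the cost vanishes, and for longer cycles its worst case equals that of individual rationality. The mechanism needs no payments, no credits across rounds and no knowledge of the agents' sizes.

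The scope of these statements is limited in several ways. The bounds on the number of transplants are asymptotic, and our parameters become effective only for values of $n$ far beyond those of existing programs. These bounds also need bounded pools and constant compatibility probabilities. They do not cover a collaboration of a few large countries, or sparse graphs in which highly sensitized recipients have only a bounded number of compatible donors. The incentive guarantee holds in those settings too. It does assume that agents maximize their expected number of transplants, and that the types and arcs of revealed pairs can be verified.

Two questions seem especially worth pursuing. The first is to evaluate Program~\eqref{lp} for realistic blood-type distributions with $K=3$ and unequal pool sizes. The experiments of \citet{blom} suggest that the loss is far smaller than the worst case of Theorem~\ref{th:price}, but we have not proved this. The second is to allow agents to value transplants differently, as their model does. The proof of Lemma~\ref{lem:star} uses the fact that a leaf gains either one transplant or nothing, so this would require another source of strict incentives.

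\end{document}
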